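\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\nid}{N_{i\bullet}}
\newcommand{\ndj}{N_{\bullet j}}
\newcommand{\ssa}{\sigma^2_A}
\newcommand{\ssb}{\sigma^2_B}

\begin{document}

\title{Scalable Composite Likelihood Estimation of Crossed Probit Models, with Minimax Rates for the Variance Components on Every Observation Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The all-row-column method fits a probit model with two crossed random effects at linear cost per iteration. Its existing theory concerns consistency under a balance condition, gives no rates, and for the variance components covers only an unspecified root of a likelihood equation. We find the minimax rate for each variance component on every pattern of observed cells, up to constant factors. The rate is an explicit function of six counts. It is attained by a modified composite likelihood method that keeps the linear cost and needs no balance condition. When a fixed fraction of the $R$ rows and of the $C$ columns are observed more than once, the rates are $R^{-1/2}$ and $C^{-1/2}$, whatever the relation between $R$ and $C$. We also give an exponential error bound for the regression step, and necessary and sufficient conditions on the pattern for uniformly consistent estimation of all the parameters. Some modification of the method is needed: the balance condition does not ensure that the original row likelihood has a consistent root.
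\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how accurately the variance components of a crossed probit model can be estimated from a given set of observed cells, and shows that a scalable method reaches that accuracy. The data are $N$ binary responses scattered over a table with $R$ rows and $C$ columns. In ratings data, a few levels may account for many of the responses while many others appear once or twice. The marginal likelihood is an integral of dimension $R+C$, so methods built from low-dimensional integrals are attractive.

Our starting point is the all-row-column method of \citet{bellio2025}. An ordinary probit fit estimates the marginal regression coefficient $\gamma$. Two hierarchical probit fits, grouped by row and by column, then estimate two variance ratios $\tau_A^2$ and $\tau_B^2$. Let $\epsilon$ be the largest fraction of the data in any one row or column. Theorem 1 of that paper shows that $\hat\gamma$ is consistent if $\epsilon\to0$ and the predictors satisfy some regularity conditions. Theorem 2 states that the row and column likelihood equations then have consistent roots. Neither result has a rate, and the authors describe rates of convergence as a main open question for such models.

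For the full likelihood, consistency was proved by \citet{jiang2013} with a subset argument, later extended by \citet{ekvall2020}. \citet{jiang2025} obtained asymptotic normality through a second-order Laplace approximation, a technique suited to large rows and columns. These results concern an estimator defined by the high-dimensional integral. For linear models, limit distributions are given by \citet{lyu2024} and \citet{jiang2024}, and \citet{gao2017} give linear cost moment estimates for unbalanced data. Binary responses raise a further difficulty, because the scale of the latent variable is not observed.

Rates are known for two related composite likelihoods. \citet{xu2025} prove the rate $R^{-1/2}+C^{-1/2}$ for a variational row-column method in Poisson and gamma models. The closest recent work on probit models is \citet{wang2026}. They fit sampled bivariate margins in a fully observed directed network, and prove a rate and asymptotic normality. We know of no earlier matching upper and lower bounds for binary responses on an arbitrary pattern.

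Our main result, Theorem~\ref{thm:var}, provides such bounds. It assumes nothing about the pattern, and nothing about the predictors except boundedness. The upper bound is attained by a fully specified estimator, so no root has to be selected. Theorem~\ref{thm:all} adds a rate and an exponential tail to the consistency of $\hat\gamma$, and uses weights to relax the balance condition. Proposition~\ref{prop:fail} gives a pattern with $\epsilon\to0$ on which the original row likelihood has no consistent root, although the new estimator is consistent.

\section{The Anchored All-Row-Column Method}\label{sec:method}

\subsection{Preliminaries}\label{sec:prelim}

For $(i,j)$ in a nonrandom set $\mathcal S$ of $N$ cells, called the pattern, we observe
\begin{equation}\label{eq:model}
Y_{ij}=1\{x_{ij}\T\beta+a_i+b_j+\varepsilon_{ij}>0\}.
\end{equation}
Here $a_i\sim N(0,\ssa)$, $b_j\sim N(0,\ssb)$ and $\varepsilon_{ij}\sim N(0,1)$ are all independent, and the $x_{ij}\in\Real^p$ are nonrandom. Row $i$ has $\nid\ge1$ cells and column $j$ has $\ndj\ge1$. Put $\psi=(\ssa,\ssb)$. For a fixed $B_0>1$ we assume that $\|x_{ij}\|\le B_0$ and
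\[
\theta=(\beta,\psi)\in\Theta=\{\|\beta\|\le B_0\}\times\mathcal V,\qquad \mathcal V=[1/B_0,B_0]^2 .
\]
The letters $c$ and $K$ denote positive constants, which may change from line to line and depend only on $p$ and $B_0$ unless we say otherwise. Our $O_p$ notation is uniform. Thus $X=O_p(y)$ means that for each $\eta>0$ there is $K_\eta$ with $\pr(|X|>K_\eta y)\le\eta$ for all patterns, all predictors and all $\theta\in\Theta$.

Define $s_A^2=1+\ssa$, $s_B^2=1+\ssb$ and $s^2=1+\ssa+\ssb$. The parameters of \citet{bellio2025} are $\gamma=\beta/s$, $\tau_A^2=\ssa/s_B^2$ and $\tau_B^2=\ssb/s_A^2$.

Call a row or column \emph{single} if it has one cell and \emph{repeated} otherwise. Take two cells in a row, $t$ of which lie in repeated columns. Given the effects of the repeated columns, their latent variables have correlation $\rho_{At}$, where
\[
\rho_{At}=\frac{\ssa}{s_A^{t}s^{2-t}},\qquad \rho_{Bt}=\frac{\ssb}{s_B^{t}s^{2-t}}\qquad(t=0,1,2).
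\]
We index these six correlations by $l$. They satisfy
\begin{equation}\label{eq:back}
\ssa=\rho_{A2}/(1-\rho_{A2}),\qquad \tau_A^2=\rho_{A0}/(1-\rho_{A0}),
\end{equation}
and the same with $B$ for $A$.

Each correlation has an effective sample size. Let row $i$ have $r_i$ cells in repeated columns and $q_i$ cells in single columns, and set
\[
n_{A0}=\#\{i:q_i\ge2\},\qquad n_{A1}=\#\{i:q_i\ge1,\ r_i\ge1\},\qquad n_{A2}=\#\{i:r_i\ge2\}.
\]
Every repeated row is counted at least once. A row with $r_i\ge2$ is called \emph{linking}. Let column $j$ have $g_j$ cells in linking rows. Put $k_j=\min(g_j,\ndj-g_j)$ if $g_j\ge2$, and $k_j=0$ otherwise. The effective sample sizes are
\[
m_{A0}=n_{A0},\qquad m_{A1}=n_{A1},\qquad m_{A2}=n_{A2}+\sum_jk_j .
\]
Transposing the table defines linking columns and the counts $n_{Bt}$ and $m_{Bt}$. Finally,
\[
m_*=\text{the second largest of the six numbers }m_l,\text{ counting ties}.
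\]
All of these can be found in $O(N)$ operations.

\subsection{Scalable composite likelihood estimation}\label{sec:est}

The original row likelihood treats each column effect as new noise in every row where it occurs. A large column then pushes many rows in the same direction. We set aside some \emph{pilot} cells in that column and condition on their responses. The uncertainty left in its effect shrinks with the size of the column, just fast enough to offset the number of rows it touches. We call this anchoring. Conditional components in a composite likelihood go back to \citet{besag1974}, and pairs of cells were used for crossed effects by \citet{bellio2005}.

We need three small devices. First, when vectors $z$ are attached to cells that are divided into groups with means $\bar z$, let
\begin{equation}\label{eq:Q}
Q(\delta)=\sum_{\text{groups}}\Bigl[(\bar z\T\delta)^2+\sum_{\text{cells}}\{(z-\bar z)\T\delta\}^2\Bigr].
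\end{equation}
Second, to \emph{combine} estimates $\hat\rho_l$ with weights $w_l$ is to minimize $\sum_lw_l\{\hat\rho_l-\rho_l(\psi)\}^2$ over $\mathcal V$. Third, suppose that a nuisance parameter lies in a compact convex set $\Omega$ with a seminorm $\omega\mapsto\|W\omega\|$, for a matrix $W$. For each unit lattice cube that meets $W\Omega$, fix one point of $\Omega$ that $W$ maps into the closed cube. To \emph{round} $\tilde\omega$ is to replace it by the point fixed for the cube containing $W\tilde\omega$. This is Le Cam's discretization; see \citet[\S5.7]{vdv1998}. Variance parameters are always kept within their ranges under $\Theta$, and ties are broken by a fixed rule.

\paragraph{The all step.}
Choose nonrandom weights $w_{ij}\ge0$ whose sum in every row and every column is at most one. Let $\hat\gamma$ maximize
\begin{equation}\label{eq:all}
\ell_w(\gamma)=\sum_{(i,j)\in\mathcal S}w_{ij}\log\Phi\{(2Y_{ij}-1)x_{ij}\T\gamma\}.
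\end{equation}
The constant weights $1/(N\epsilon)$ give the estimator of \citet{bellio2025}. Another choice is the indicator of a maximal matching, that is, a set of cells in distinct rows and distinct columns to which no cell can be added. One greedy pass finds such a set, and we write $\nu$ for its size. Weights of this kind were used for networked data by \citet{wang2017}.

\paragraph{The pair step.}
A \emph{pair system of type $t$} consists of $n$ distinct rows, with a first and a second cell selected in each. The first $t$ cells of each row may share columns with other rows. We call the columns they occupy \emph{shared}, and let $H$ be their number. Each remaining cell must be the only selected cell in its column. If $t=2$, a greedy cut divides the shared columns into two classes so that at least half of the rows have a cell in each class. We keep those rows and order their cells by class. A column then occurs in only one position.

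After rescaling the latent variables, the responses in a pair system are
\begin{equation}\label{eq:pair}
Y_{ih}=1\{x_{ih}\T\alpha_h+v_{ih}+e_{ih}>0\}\qquad(h=1,2).
\end{equation}
If $h\le t$ and the cell is in column $j$, then $\alpha_h=\beta/s_A$ and $v_{ih}=v_j=b_j/s_A\sim N(0,\tau^2)$ with $\tau^2=\tau_B^2$. If $h>t$, then $\alpha_h=\gamma$ and $v_{ih}=0$. The pairs $(e_{i1},e_{i2})$ are standard bivariate normal with correlation $\rho_{At}$, independent of each other and of the $v_j$. We estimate $\rho_{At}$ as follows from a preliminary estimate of $\tau_B^2$, which is not needed if $t=0$.
\begin{enumerate}
\item[(P1)] Round the preliminary estimate in the seminorm $H^{1/2}|\cdot|$. With $\tau^2$ held at that value, estimate $\alpha_h$ over $\|\alpha_h\|\le B_0$ by maximum likelihood from the cells in position $h$. This is a hierarchical probit fit if $h\le t$ and an ordinary one otherwise. Round the estimate of $\omega=(\alpha_1,\alpha_2,\tau^2)$ in the seminorm whose square is $Q_1(\alpha_1)+Q_2(\alpha_2)+H(\tau^2)^2$. Here $Q_h$ is \eqref{eq:Q} for the $x_{ih}$ grouped by column.
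\item[(P2)] Visit the rows in order. If one of the row's shared columns has so far received fewer pilot cells than main cells, make the row's cell in that column a pilot cell and discard its other cell. Otherwise make it a main row, with two main cells.
\item[(P3)] At the rounded $\omega$, minimize $|U(\varrho)|$ over $0\le\varrho\le B_0/(1+B_0)$, where
\begin{equation}\label{eq:U}
U(\varrho)=\sum_{i\text{ main}}\Bigl[Y_{i1}Y_{i2}-\E\bigl\{\Phi_2(x_{i1}\T\alpha_1+v_{i1},\,x_{i2}\T\alpha_2+v_{i2};\varrho)\mid\text{pilot responses}\bigr\}\Bigr]
\end{equation}
and $\Phi_2$ is the standard bivariate normal distribution function.
\end{enumerate}

We use this procedure in two passes. In the first, keep two cells of every repeated row, and let $H_0$ columns contain at least two of the kept cells. Choose two kept cells in each of those columns. Each chosen pair has a row in common with at most two others, so a greedy search finds at least $H_0/3$ pairs with all rows distinct. They form a transposed pair system of type 0, which estimates $\rho_{B0}$ and hence $\tau_B^2$. At least a third of the repeated rows have the same number $t$ of kept cells in the $H_0$ columns. They form a pair system, from which we now estimate that $\rho_{At}$. Do the same on the transposed table, and combine the two final estimates with weights equal to the numbers of repeated rows and repeated columns.

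In the second pass, each of the $n_{At}$ rows supplies $t$ cells in repeated columns and $2-t$ in single columns. This gives a pair system for each $t$, and transposing gives three more. Estimate all six correlations, taking the preliminary values from the first pass. Combine them with weights $n_l$ to get $\tilde\psi$. Empty systems are skipped throughout.

\paragraph{The anchored row and column steps.}
The last steps recover the term $\sum_jk_j$ in $m_{A2}$. Now let $H$ be the number of columns with $k_j>0$, and put $D=H+n_{A2}$. If $H=0$, take $\hat\rho_{A2}=\rho_{A2}(\tilde\psi)$. Otherwise, choose in each such column $k_j$ main cells in linking rows and $k_j$ pilot cells in the other rows. A row that is not linking meets at most one repeated column, so the pilot cells lie in distinct rows.

Let $\bar x_j$ be the mean predictor over the pilot cells of column $j$. With $\alpha=\beta/s_A$ and $v_j=\bar x_j\T\alpha+b_j/s_A$, the model becomes
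\begin{equation}\label{eq:anch}
\begin{aligned}
\text{pilot cells:}\quad&Y_{ij}=1\{(x_{ij}-\bar x_j)\T\alpha+v_j+e_{ij}>0\},&v_j&\sim N(\bar x_j\T\alpha,\tau^2),\\
\text{main cells:}\quad&Y_{ij}=1\{(x_{ij}-\bar x_j)\T\beta+s_Av_j+a_i+\varepsilon_{ij}>0\},\quad&a_i&\sim N(0,\sigma^2),
\end{aligned}
\end{equation}
where $\tau^2=\tau_B^2$, $\sigma^2=\ssa$ and the $e_{ij}$ are independent $N(0,1)$. The point is that $s_A$ now appears as a regression coefficient.
\begin{enumerate}
\item[(A1)] Take $\tau^2$ and $\sigma^2$ from $\tilde\psi$, and estimate $\alpha$ from the pilot cells as in (P1). Round $\omega=(\alpha,\tau^2,\sigma^2)$ in the seminorm whose square is $Q_0(\alpha)+H(\tau^2)^2+D(\sigma^2)^2$. Here $Q_0$ is \eqref{eq:Q} for the pilot predictors grouped by column. Call the result $\omega'=(\alpha',\tau'^2,\sigma'^2)$, and put $\kappa=(1+\sigma'^2)^{1/2}$.
\item[(A2)] Under $\omega'$, let $\hat v_j$ be the mode of $v_j$ given the pilot responses, and let $\E_j$ integrate $u_j=v_j-\hat v_j$ over that conditional law. Retain the columns with $|\hat v_j|\le4$. Put $z_{ij}=(x_{ij}-\bar x_j,\hat v_j)$ and maximize
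\begin{equation}\label{eq:row}
\prod_i\int_\Real\prod_{j}\E_j\Phi\bigl\{(2Y_{ij}-1)(z_{ij}\T\xi+\kappa u_j+a)\bigr\}\,\frac1{\sigma'}\varphi\Bigl(\frac a{\sigma'}\Bigr)\,\mathrm da
\end{equation}
over $\xi=(\beta,s_A)$ with $\|\beta\|\le B_0$ and $1\le s_A\le(1+B_0)^{1/2}$. The products run over main cells in retained columns. Let $\hat s_A$ be the last coordinate of the maximizer.
\item[(A3)] Let $J=\min_{\delta\in\Real^p}Q\{(\delta,1)\}$, where $Q$ is \eqref{eq:Q} for these $z_{ij}$ grouped by row. Set $\hat\rho_{A2}=1-\hat s_A^{-2}$ if $J>D$, and $\hat\rho_{A2}=1-\kappa^{-2}$ otherwise.
\end{enumerate}
Transposing gives $\hat\rho_{B2}$. We combine these two estimates and the other four from the second pass with weights $m_l$, and call the result $\hat\psi=(\hat\sigma_A^2,\hat\sigma_B^2)$. Finally, $\hat\beta=\hat\gamma(1+\hat\sigma_A^2+\hat\sigma_B^2)^{1/2}$. In this formula $\hat\gamma$ is projected onto $\|\gamma\|\le B_0$, and is taken as zero if it does not exist.

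Selecting the cells takes $O(N)$ operations. The number of fits is bounded, and each one either maximizes a log-concave function of at most $p+1$ variables or solves a monotone scalar equation. Rounding and combining are problems of fixed dimension. By conditioning on the row effect, every criterion can be written with one-dimensional integrals nested at most two deep. An evaluation therefore costs $O(N)$ for a fixed quadrature rule. As in \citet{bellio2025}, the theory treats integration and optimization as exact.

\subsection{Convergence rates}\label{sec:rates}

We begin with the all step. Let $G=\sum w_{ij}x_{ij}x_{ij}\T$, and let $\Lambda$ be its smallest eigenvalue.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(i)] Let $0<y\le\Lambda^{1/2}$. With probability at least $1-2p\exp(-cy^2)$, the function \eqref{eq:all} has a unique maximizer $\hat\gamma$ over $\Real^p$ and $(\hat\gamma-\gamma)\T G(\hat\gamma-\gamma)\le y^2$. In particular $\|\hat\gamma-\gamma\|\le y\Lambda^{-1/2}$ on that event.
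\item[(ii)] If one predictor is identically one, then every estimator $\check\gamma$ satisfies
\[
\sup_{\theta\in\Theta}\pr_\theta\bigl\{\|\check\gamma-\gamma\|\ge c\min(R,C,\nu^2)^{-1/2}\bigr\}\ge1/4,
\]
and the same holds for estimators of $\beta$.
\end{enumerate}
\end{theorem}

Under the assumptions of \citet{bellio2025}, $N^{-1}\sum x_{ij}x_{ij}\T$ has a positive definite limit, so constant weights give $\Lambda\asymp1/\epsilon$. Their estimator thus converges at the rate $\epsilon^{1/2}$, and their assumption that the data are not separated can be dropped. With an intercept, this rate is optimal whenever the largest row and the largest column are within a constant factor of the respective average sizes. Matching weights need only $\nu\to\infty$ and nondegenerate predictors on the matching. Since $\nu\ge1/(2\epsilon)$, that is a weaker demand on the pattern.

Our main theorem is about the variance components.

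\begin{theorem}\label{thm:var}
For every pattern, all predictors with $\|x_{ij}\|\le B_0$ and each of the six indices $l$, the following hold.
\begin{enumerate}
\item[(i)] The anchored estimator satisfies $\rho_l(\hat\psi)-\rho_l(\psi)=O_p\{(1+m_l+m_*)^{-1/2}\}$.
\item[(ii)] Every estimator $\check\rho$, whatever its cost, satisfies
\[
\sup_{\theta\in\Theta}\pr_\theta\bigl\{|\check\rho-\rho_l(\psi)|\ge c(1+m_l+m_*)^{-1/2}\bigr\}\ge1/4 .
\]
\end{enumerate}
By \eqref{eq:back}, the minimax rates for $\ssa$ and $\tau_A^2$ are therefore
\[
(1+m_{A2}+m_*)^{-1/2}\qquad\text{and}\qquad(1+m_{A0}+m_*)^{-1/2},
\]
and the same holds with $B$ for $A$. The one estimator $\hat\psi$ attains all four rates.
\end{theorem}

The second largest count appears because any two of the six correlations determine $\psi$, while one alone determines only a curve.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] If at least a fixed fraction $f>0$ of the rows and of the columns are repeated, then the minimax rates for $\ssa$ and $\ssb$ are $R^{-1/2}$ and $C^{-1/2}$, with constants that also depend on $f$.
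\item[(ii)] Along a sequence of patterns, $\psi$ can be estimated consistently, uniformly over $\Theta$, if and only if $m_*\to\infty$.
\item[(iii)] We have $\|\hat\beta-\beta\|=O_p\{\Lambda^{-1/2}+(1+m_*)^{-1/2}\}$. Suppose that the model has an intercept, and that the average of $x_{ij}x_{ij}\T$ over the maximal matching has eigenvalues bounded away from zero. Then $\theta$ can be estimated uniformly consistently if and only if $\min(\nu,m_*)\to\infty$. When it can, $(\hat\beta,\hat\psi)$ with matching weights does so.
\end{enumerate}
\end{corollary}

The proofs are in the Supplementary Material below.

\section{Examples}\label{sec:examples}

Table~\ref{tab:rates} applies Theorem~\ref{thm:var} to four patterns, with $n\ge2$.
\begin{enumerate}
\item[(a)] Any pattern with no single rows or columns.
\item[(b)] There are $n$ rows, each with two cells, and all columns are single.
\item[(c)] A complete $n\times n$ table, with $n$ further cells in each column, all in single rows.
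\item[(d)] There are $n$ rows observed only in columns 1 and 2. Another $n$ columns have two cells each, in single rows. Another $n^2$ cells have both a single row and a single column.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
Pattern&$m_{A2}$&$m_{B2}$&$m_*$&Rate for $\ssa$&Rate for $\ssb$\\[2pt]
(a)&$R$&$C$&$\min(R,C)$&$R^{-1/2}$&$C^{-1/2}$\\
(b)&$0$&$0$&$0$&$1$&$1$\\
(c)&$n+n^2$&$n$&$n$&$n^{-1}$&$n^{-1/2}$\\
(d)&$n$&$2$&$n$&$n^{-1/2}$&$n^{-1/2}$
\end{tabular}
\caption{Effective sample sizes and minimax rates.}\label{tab:rates}
\end{table}

In (a), the rate for $\ssa$ is $R^{-1/2}$ even if $C=2$, when neither $\ssb$ nor the intercept can be estimated consistently. Pattern (b) has $\epsilon\to0$, and $\tau_A^2$ can be estimated at the rate $n^{-1/2}$, but neither variance can be estimated consistently. In (c), the rate for $\ssa$ is $n^{-1}$ although only $n$ rows are repeated. The single rows reveal $b_j/s_A$, the complete table reveals contrasts among the $b_j$, and comparing the two gives $s_A$. Discarding single rows would therefore worsen the rate. Pattern (d) shows why the original method has to be changed.

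\begin{proposition}\label{prop:fail}
Take pattern (d) with $x_{ij}=1$, $\beta=0$ and any fixed $\psi\in\mathcal V$. There is a neighbourhood of $\tau_A^2$ in which the row likelihood equation of \citet{bellio2025} has no root, with probability bounded away from zero as $n\to\infty$.
\end{proposition}

Here $\epsilon\to0$, the predictors are bounded and nondegenerate, and the probability of separation tends to zero. Theorem 2 of that paper, as stated in its April 2025 version, thus needs an additional assumption. Its Theorem 1 is unaffected. If the last $n^2$ cells are removed from (d), then $\epsilon=1/4$, but Corollary~\ref{cor} still gives the rate $n^{-1/2}$ for all of $\theta$.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:var} settles the worst-case rates for the variance components. Its lower bound is proved at $\beta=0$, and a particular nonzero $\beta$ may allow a faster rate. The theorem excludes zero variances. It also says nothing about efficiency constants or limit distributions. The method discards cells and rounds estimates to keep the analysis exact, and we have not studied its behaviour in finite samples.

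The results for the regression coefficients are less complete. The two bounds in Theorem~\ref{thm:all} concern the whole vector, and they match when $\Lambda\asymp\min(R,C,\nu^2)$. A gap remains in other cases. Individual slopes may be estimable at faster rates than the intercept, as the simulations of \citet{bellio2025} indicate.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Tools}

We use the following standard facts.
\begin{enumerate}
\item[(T1)] If $v$ has density proportional to $e^{-V}$ on $\Real^d$ and $\nabla^2V$ is positive definite, then $\var\{g(v)\}\le\E\{\nabla g\T(\nabla^2V)^{-1}\nabla g\}$ for smooth $g$ \citep{brascamp1976}. Marginals and convolutions of log-concave functions are log-concave, by Pr\'ekopa's theorem.
\item[(T2)] If $u$ has a log-concave law on $\Real$, then $\var\{g(u)\}\le12\,\var(u)\,\E\{g'(u)^2\}$ for smooth $g$ \citep{bobkov1999}.
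\item[(T3)] Kullback--Leibler divergence obeys the chain rule and does not increase when both laws are mapped by the same function. For two univariate normal laws with variances in a fixed compact subset of $(0,\infty)$, it is at most a constant times the sum of the squared differences of the means and of the variances.
\item[(T4)] For any event $E$, $P(E)\log\{1/P'(E)\}\le\KL(P,P')+\log2$. Thus, if $\KL(P,P')$ is bounded, a quantity that is $O_p(1)$ under $P'$ is $O_p(1)$ under $P$.
\item[(T5)] If $\KL(P,P')\le1/2$, then by Pinsker's inequality any estimator misses its target by at least half the distance between the two target values, with probability at least $1/4$ under one of the two laws.
\item[(T6)] Let $\tilde\omega$ be at distance $O_p(1)$ from $\omega$ in the rounding seminorm. Suppose that, for each $M$, $X(\omega')=O_p(1)$ uniformly over nonrandom $\omega'$ within distance $M$ of $\omega$. Then $X$ at the rounded $\tilde\omega$ is $O_p(1)$. This follows from a union bound, since the number of possible rounded values within distance $M$ is bounded in terms of $M$ and the dimension.
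\end{enumerate}
The function $\zeta=-(\log\Phi)''$ satisfies
\begin{equation}\label{eq:zeta}
c\,\varphi(y)\le\zeta(y)\le1\qquad(y\in\Real).
\end{equation}
Indeed $0<\zeta<1$, and $\zeta/\varphi$ is continuous and tends to infinity at both ends of the line.

\begin{lemma}\label{lem:inv}
For $l\ne l'$ and $\psi,\psi'\in\mathcal V$,
\[
\|\psi-\psi'\|\le K\{|\rho_l(\psi)-\rho_l(\psi')|+|\rho_{l'}(\psi)-\rho_{l'}(\psi')|\}.
\]
Suppose that $\check\psi$ combines estimates with $w_l(\hat\rho_l-\rho_l)^2=O_p(1)$, and let $w_*$ be the second largest weight. Then $w_*\|\check\psi-\psi\|^2=O_p(1)$, and $(1+w_l+w_*)\{\rho_l(\check\psi)-\rho_l(\psi)\}^2=O_p(1)$ for each $l$.
\end{lemma}

\begin{proof}
We have $\log\rho_{At}=(t/2)\log\rho_{A2}+(1-t/2)\log\rho_{A0}$. Any two row correlations thus determine $(\rho_{A0},\rho_{A2})$ in a Lipschitz way. These determine $\psi$ through \eqref{eq:back} and $\ssb=\ssa(1/\rho_{A0}-1/\rho_{A2})$. Two column correlations are treated in the same way.

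For one of each, use the coordinates $(\log\ssa,\log\ssb)$, which range over a square. In them,
\[
\partial_1\log\rho_{At}-|\partial_2\log\rho_{At}|=(t/2)s_A^{-2}+(1-t/2)s^{-2}\ge c .
\]
If the first coordinate changes at least as much as the second, integrating along the segment shows that $\log\rho_{At}$ changes by at least $c$ times that amount. Otherwise the same argument applies to the column correlation.

For the second statement, the triangle inequality gives
\[
\sum_l w_l\{\rho_l(\check\psi)-\rho_l(\psi)\}^2\le4\sum_l w_l\{\hat\rho_l-\rho_l(\psi)\}^2=O_p(1).
\]
Apply the first statement to the indices of the two largest weights, and note that every $\rho_l$ is bounded and Lipschitz on $\mathcal V$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

(i) Since $\pr(Y_{ij}=1)=\Phi(x_{ij}\T\gamma)$, the score at the truth is $S=\sum w_{ij}x_{ij}e_{ij}$, where $e_{ij}$ is a function of $Y_{ij}$ with mean zero and $|e_{ij}|\le K$. Fix $\delta$ with $\delta\T G\delta=1$ and put $f_{ij}=x_{ij}\T\delta$. Changing $a_i$ changes $\delta\T S$ by at most
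\[
2K\sum_jw_{ij}|f_{ij}|\le2K\Bigl(\sum_jw_{ij}f_{ij}^2\Bigr)^{1/2}.
\]
Corresponding bounds hold for $b_j$ and $\varepsilon_{ij}$, and the squares of all these bounds sum to at most $12K^2$. The bounded differences inequality \citep{mcdiarmid1989} gives $\pr(|\delta\T S|\ge y)\le2\exp\{-y^2/(6K^2)\}$. Hence $\pr(\|G^{-1/2}S\|\ge y)\le2p\exp(-cy^2)$ for all $y>0$.

For $y\le\Lambda^{1/2}$, the ellipsoid $\delta\T G\delta\le y^2$ lies in the unit ball. There $-\nabla^2\ell_w(\gamma+\delta)\ge c_0G$ by \eqref{eq:zeta}. On its boundary,
\[
\ell_w(\gamma+\delta)-\ell_w(\gamma)\le y\|G^{-1/2}S\|-c_0y^2/2 .
\]
This is negative when $\|G^{-1/2}S\|<c_0y/2$. The strictly concave function $\ell_w$ then has its unique maximum inside the ellipsoid.

(ii) Fix $\psi$, and compare $\beta=0$ with the vector having intercept $\delta$ and all other entries zero. Absorbing $\delta$ into the row effects shows that $\KL\le KR\delta^2$, and likewise $\KL\le KC\delta^2$. We can also absorb $\delta$ into the $\nu$ row effects and the $\nu$ column effects of the maximal matching. Every cell lies in one of those rows or columns. Given the shifted effects, the latent means differ only in cells that lie in both, and there they differ by $\delta$. There are at most $\nu^2$ such cells, so $\KL\le K\nu^2\delta^2$. Take $\delta=c\min(R,C,\nu^2)^{-1/2}$ and use (T5).\qed

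\subsection{Row likelihoods with small column effects}

The next lemma is the basis for anchoring. A row likelihood attains the rate it would have with independent rows, provided that the column effects have second moments of order $1/\ndj$.

\begin{lemma}\label{lem:row}
On any pattern, let $Y_{ij}=1\{z_{ij}\T\xi+a_i+u_j+\varepsilon_{ij}>0\}$, with independent $a_i\sim N(0,\sigma^2)$, $\varepsilon_{ij}\sim N(0,1)$ and $u_j$. Suppose that, for some $K_1$,
\begin{enumerate}
\item $\sigma^2\in[1/K_1,K_1]$ is known;
\item $u_j$ has a known log-concave law, possibly a point mass, with $\E(u_j^2)\le K_1/\ndj$;
\item $\|z_{ij}\|\le K_1$, and $\xi$ lies in a compact convex set $\Xi\subset\{\|\xi\|\le K_1\}$ in dimension at most $p+1$.
\end{enumerate}
Let $L_i(\xi)$ be the marginal probability of the responses in row $i$, and let $\hat\xi$ maximize $\ell=\sum_i\log L_i$ over $\Xi$. Then $Q(\hat\xi-\xi)=O_p(1)$, where $Q=\sum_iQ_i$ is \eqref{eq:Q} with rows as groups. The constants depend only on $p$ and $K_1$.
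\end{lemma}

\begin{proof}
If $Q(\delta)=0$, then every $z_{ij}\T\delta$ is zero. We may therefore work on the span of the $z_{ij}$ and regard $Q$ as a positive definite matrix. Fix $\delta$, and put $f_{ij}=z_{ij}\T\delta$, with row means $\bar f_i$.

\emph{Step 1: variance of the score.} Let $S_i=\delta\T\nabla\log L_i(\xi)$. It has mean zero, and its variance is the Fisher information of row $i$ in direction $\delta$. That is at most the information obtained by observing $a_i+\bar z_i\T\xi$, the $u_j$ and the latent variables. Hence
\[
\var(S_i)\le\bar f_i^2/\sigma^2+\sum_j(f_{ij}-\bar f_i)^2\le KQ_i(\delta).
\]

Now condition on $a=(a_i)$, so that distinct columns are independent. Put $\mu_{ij}=z_{ij}\T\xi+a_i$, $\pi_{ij}=\pr(Y_{ij}=1\mid a)$ and $\chi_{ij}=(Y_{ij}-\pi_{ij})/\{\pi_{ij}(1-\pi_{ij})\}^{1/2}$. By (T2), the bound $\varphi^2\le K\Phi(1-\Phi)$ and Jensen's inequality,
\[
\var\{\Phi(\mu_{ij}+u_j)\mid a\}\le K\pi_{ij}(1-\pi_{ij})/\ndj .
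\]
The Cauchy--Schwarz inequality then gives $|\E(\chi_{ij}\chi_{i'j}\mid a)|\le\min(1,K/\ndj)$ for $i\ne i'$.

Use Hoeffding's orthonormal expansion $S_i-\E(S_i\mid a)=\sum_I\lambda_{iI}\prod_{j\in I}\chi_{ij}$, over the nonempty sets $I$ of columns observed in row $i$. Terms with different $I$ are uncorrelated, even in different rows. Therefore
\[
\var\Bigl(\sum_iS_i\Bigm|a\Bigr)=\sum_I\sum_{i,i'}\lambda_{iI}\lambda_{i'I}\prod_{j\in I}\E(\chi_{ij}\chi_{i'j}\mid a).
\]
For each $I$ choose one $j\in I$. At most $\ndj$ rows occur in the inner sum, and each off-diagonal product is at most $K/\ndj$ in absolute value. The inner sum is thus at most $(1+K)\sum_i\lambda_{iI}^2$, and the total is at most $(1+K)\sum_i\var(S_i\mid a)$. The conditional means $\E(S_i\mid a)$ are independent, as each depends only on $a_i$. Hence $\var(\sum_iS_i)\le KQ(\delta)$ for every $\delta$, and
\begin{equation}\label{eq:score}
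\E\|Q^{-1/2}\nabla\ell(\xi)\|^2\le K .
\end{equation}

\emph{Step 2: the link.} For a log-concave $u$ with $\E(u^2)\le K_1$, let $F_1(y)=\E\,\Phi(y+u)$ and $F_0=1-F_1$. The density $F_1'$ is positive, analytic and log-concave. Since $F_1''/F_1'$ is nonincreasing,
\[
\frac{F_1''(y)}{F_1'(y)}F_1(y)\le\int_{-\infty}^yF_1''=F_1'(y).
\]
Equality would make $F_1'$ exponential on a half-line, and hence on $\Real$, which is impossible. So $-(\log F_1)''>0$, and likewise $-(\log F_0)''>0$. The set of laws under consideration is weakly compact, and $F_1,F_1',F_1''$ are jointly continuous in $y$ and the law. On any bounded interval, the functions $F_0$, $F_1$, $F_1'$, $-(\log F_0)''$ and $-(\log F_1)''$ therefore have a positive lower bound that holds for all these laws. By tightness, $F_1'/F_1\to0$ as $y\to\infty$ and $F_1'/F_0\to0$ as $y\to-\infty$, again uniformly.

\emph{Step 3: most rows have bounded effects given their responses.} Fix $\eta_0>0$. Choose $T_0$ with $\pr(|a_i|>T_0)\le\eta_0/2$. Then choose $\eta\le\eta_0/2$ such that $2\eta\le\pi_{ij}\le1-2\eta$ when $|a_i|\le T_0$. Call a row with $d$ cells \emph{mixed} if it has at least $\eta d-1/\eta$ ones and at least that many zeros. Given $a_i$ with $|a_i|\le T_0$, each of the two counts has a mean $\mu\ge2\eta d$ and variance at most $\mu$. By Chebyshev's inequality, it falls short with probability at most $\mu/(\mu/2+1/\eta)^2\le\eta/2$. So each row is mixed with probability at least $1-\eta_0$.

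For any $\xi'\in\Xi$, $L_i(\xi')$ is a constant multiple of $\int e^{-\Psi(a)}\,\mathrm da$, where
\[
\Psi(a)=a^2/(2\sigma^2)-\sum_j\log F^{(j)}_{Y_{ij}}(z_{ij}\T\xi'+a)
\]
and $F^{(j)}$ corresponds to $u_j$. By Step 2, each zero contributes at least some $c_1>0$ to $\Psi'(a)$ when $a\ge0$. Each one contributes at least $-c_1\eta$ when $a$ is large enough. In a mixed row we then have $\Psi'(a)\ge a/\sigma^2-c_1/\eta$. Thus there is $T$, depending only on $\eta_0$ and $K_1$, such that $\Psi'\ge1$ on $[T,\infty)$ and, by symmetry, $\Psi'\le-1$ on $(-\infty,-T]$. Comparing the density at points one unit apart shows that the law proportional to $e^{-\Psi}$ gives mass at most $e^{-1}$ to $|a|>T+1$.

\emph{Step 4: curvature.} Let $\E_\Psi$ and $\var_\Psi$ refer to that law, and let $\zeta_j(a)>0$ be the contribution of cell $j$ to $\Psi''(a)$. Differentiating twice and applying (T1),
\begin{align*}
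-\delta\T\nabla^2\log L_i(\xi')\delta
&=\E_\Psi\Bigl(\sum_j\zeta_jf_{ij}^2\Bigr)-\var_\Psi(\delta\T\nabla_{\xi'}\Psi)\\
&\ge\E_\Psi\Bigl\{\sum_j\zeta_jf_{ij}^2-\frac{(\sum_j\zeta_jf_{ij})^2}{\sigma^{-2}+\sum_j\zeta_j}\Bigr\}
=\E_\Psi\min_y\Bigl\{\sum_j\zeta_j(f_{ij}-y)^2+\frac{y^2}{\sigma^2}\Bigr\}.
\end{align*}
This is always nonnegative. We have $\min_y\{\sum_j(f_{ij}-y)^2+y^2\}\ge Q_i(\delta)/2$. So for a mixed row, Steps 2 and 3 give the lower bound $c_2Q_i(\delta)$ at every $\xi'\in\Xi$, with $c_2>0$ depending only on $\eta_0$ and $K_1$.

The sum of $Q^{-1/2}Q_iQ^{-1/2}$ over rows that are not mixed has expected trace at most $(p+1)\eta_0$. With probability at least $1-2(p+1)\eta_0$ that trace is at most $1/2$, and then $-\nabla^2\ell\ge c_2Q/2$ throughout $\Xi$. On this event, $\ell(\hat\xi)\ge\ell(\xi)$ implies
\[
Q(\hat\xi-\xi)^{1/2}\le(4/c_2)\|Q^{-1/2}\nabla\ell(\xi)\| .
\]
Since $\eta_0$ was arbitrary, \eqref{eq:score} completes the proof.
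\end{proof}

\subsection{The pair step}

\begin{lemma}\label{lem:pair}
Suppose that the preliminary estimate in a pair system satisfies $H(\tilde\tau^2-\tau_B^2)^2=O_p(1)$. Then the output $\hat\rho$ of (P1)--(P3) satisfies $n(\hat\rho-\rho_{At})^2=O_p(1)$.
\end{lemma}

\begin{proof}
Regard \eqref{eq:pair} as a family of laws $P_\omega$, with $\omega=(\alpha_1,\alpha_2,\tau^2)$ free and the correlation fixed at $\rho=\rho_{At}$. For a shared column $j$ in position $h$, let $\bar x_j$ be the mean of its selected predictors. Augment the data by the variables $v_j+\bar x_j\T\alpha_h$, and then by the latent variables. The error pairs have covariance at least $I_2/(1+B_0)$. So (T3) gives
\[
\KL(P_\omega,P_{\omega'})\le K\{Q_1(\alpha_1-\alpha_1')+Q_2(\alpha_2-\alpha_2')+H(\tau^2-\tau'^2)^2\}.
\]
First take $\omega'=(\alpha_1,\alpha_2,\tau'^2)$ with $H(\tau^2-\tau'^2)^2$ bounded. Under $P_{\omega'}$, Lemma~\ref{lem:row} applies to the fit in position $h$ that uses $\tau'^2$. The columns play the part of its rows, and all its $u_j$ are zero. It also covers the ordinary probit fit, on writing the error as a normalized sum of two independent standard normal variables. By (T4) and (T6), the estimates in (P1) satisfy $Q_h(\hat\alpha_h-\alpha_h)=O_p(1)$. A second use of (T4) and (T6) reduces the lemma to the case where \eqref{eq:U} uses a nonrandom $\omega$ and the data have law $P_\omega$.

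Let a shared column $j$ have $d_j$ main cells and $d_j^0$ pilot cells. Rule (P2) maintains $d_j-1\le d_j^0\le d_j$. There are thus at most twice as many pilot rows as main rows. Allowing for the cut, the number $n'$ of main rows is at least $n/6$.

Given the pilot responses, the $v_j$ are independent with densities proportional to $e^{-V_j}$, where
\[
V_j(v)=v^2/(2\tau^2)-\sum\log\Phi\{(2Y_{ih}-1)(x_{ih}\T\alpha_h+v)\}
\]
and the sum is over the pilot cells of column $j$. By \eqref{eq:zeta},
\[
V_j''(v)\ge c(1+d_j^0)\varphi(|v|+B_0^2)\ge c\,d_j\varphi(|v|+B_0^2).
\]
Let $g(v)=\E(\sum_{i\text{ main}}Y_{i1}Y_{i2}\mid v)$. The derivative of $\Phi_2$ in either of its first two arguments lies between zero and $\varphi$ of that argument. Hence
\[
(\partial g/\partial v_j)^2\le d_j^2\sup_{|\mu|\le B_0^2}\varphi(\mu+v_j)^2\le Kd_j^2\varphi(|v_j|+B_0^2).
\]
By (T1), the variance of $g(v)$ given the pilot responses is at most $K\sum_jd_j\le2Kn'$. Given $v$, the main rows are independent of each other and of the pilot responses. Since $U(\rho)$ has mean zero given the pilot responses, we get $\E\{U(\rho)^2\}\le Kn'$.

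The derivative of $\Phi_2$ in $\varrho$ is the bivariate normal density. For a row with $\max(|v_{i1}|,|v_{i2}|)\le T$, it is at least some $c_T>0$ over the whole range of $\varrho$. The conditional probabilities of the complementary events have a sum, over main rows, with expectation at most $2n'\tau^2/T^2$. With probability at least $1-4\tau^2/T^2$ that sum is at most $n'/2$, and then $-U'\ge c_Tn'/2$ throughout. On this event,
\[
c_Tn'|\hat\rho-\rho|/2\le|U(\hat\rho)-U(\rho)|\le2|U(\rho)| .
\]
As $T$ is arbitrary, the result follows.
\end{proof}

We apply the lemma to the two passes. Let $R_2$ rows and $C_2$ columns be repeated. In the first pass, the system of type 0 estimates $\tau_B^2$ with error $O_p(H_0^{-1/2})$. The next system has at most $H_0$ shared columns, so it estimates one row correlation with error $O_p(R_2^{-1/2})$. Likewise one column correlation is estimated with error $O_p(C_2^{-1/2})$. By Lemma~\ref{lem:inv}, the first pass estimates $\psi$ with error $O_p\{\min(R_2,C_2)^{-1/2}\}$. Every system of the second pass has $H\le2\min(R_2,C_2)$. Its estimate therefore satisfies
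\begin{equation}\label{eq:second}
n_l(\hat\rho_l-\rho_l)^2=O_p(1).
\end{equation}

\subsection{The anchored step and the proof of Theorem \ref{thm:var}(i)}

\begin{lemma}\label{lem:anch}
The anchored row step satisfies $m_{A2}(\hat\rho_{A2}-\rho_{A2})^2=O_p(1)$.
\end{lemma}

\begin{proof}
If $H=0$, this follows from \eqref{eq:second} and Lemma~\ref{lem:inv}. Let $H\ge1$.

\emph{Step 1: the preliminary estimates.} A column with $k_j>0$ meets two repeated rows, so $n_{B2}\ge H$. Choose one pilot row in each such column. If that row is single, the column is counted in $n_{B1}$. If it is repeated, it has $r_i=1$ and $q_i\ge1$, and is counted in $n_{A1}$. These rows are distinct, so $n_{A1}+n_{B1}\ge H$, and the second largest $n_l$ is at least $H/2$. By \eqref{eq:second} and Lemma~\ref{lem:inv}, both $H\|\tilde\psi-\psi\|^2$ and $D(\tilde\sigma_A^2-\ssa)^2$ are $O_p(1)$. As in Lemma~\ref{lem:pair}, $Q_0(\hat\alpha-\alpha)=O_p(1)$. By (T6), we may take $\omega'$ to be nonrandom and at a bounded distance from the true $\omega$.

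Let $P$ be the true law of the selected responses. Let $P_1$ be the law \eqref{eq:anch} with $\omega'$ in place of $\omega$, keeping the true $\beta$ and $s_A$ in the main cells. Apply (T3) to $v$, the effects of the main rows and the pilot latent variables. Given these, the main responses have the same law under $P$ and $P_1$. Thus $\KL(P,P_1)$ is bounded.

\emph{Step 2: the conditional column effects.} Under $P_1$ and given the pilot responses, the $v_j$ are independent with densities proportional to $e^{-V_j}$. By \eqref{eq:zeta},
\begin{equation}\label{eq:V}
1/\tau'^2\le V_j''\le Kk_j\ \text{ on }\Real,\qquad V_j''\ge ck_j\ \text{ on }[-5,5].
\end{equation}
Take a retained column, and write $u=v_j-\hat v_j$ and $V'=V_j'(v_j)$. Then $uV'\ge u^2/\tau'^2$ and $uV'\ge ck_j\min(u^2,|u|)$. Integration by parts gives $\E_j(uV')=1$, and so $\E_j(u^3V')=3\E_j(u^2)\le3\tau'^2$. Since $ck_ju^2\le uV'+u^3V'$, we get
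\begin{equation}\label{eq:u}
\E_j(u_j^2)\le K/k_j .
\end{equation}

Define $P_2$ from $P_1$ by replacing $s_Av_j=s_A\hat v_j+s_Au_j$ with $s_A\hat v_j+\kappa u_j$ in the main cells of the retained columns. Put $\lambda=s_A/\kappa$. Given the pilot responses, the divergence of the law of $s_Au_j$ from that of $\kappa u_j$ is
\[
\E_j\{V_j(\hat v_j+\lambda u)-V_j(\hat v_j+u)\}-\log\lambda\le\lambda-1-\log\lambda+Kk_j(\lambda-1)^2\E_j(u^2)\le K(\lambda-1)^2 .
\]
Here we used Taylor's theorem, $\E_j(uV')=1$, \eqref{eq:V} and \eqref{eq:u}. Hence $\KL(P_1,P_2)\le KH(\ssa-\sigma'^2)^2$, which is bounded. By two uses of (T4), it is enough to prove the lemma under $P_2$.

Under $P_2$ and given the pilot responses, the retained main cells follow the model of Lemma~\ref{lem:row}. The coefficient is $\xi=(\beta,s_A)$, column $j$ has $k_j$ cells and effect $\kappa u_j$, and the row likelihood is \eqref{eq:row}. The constants do not depend on the pilot responses. Therefore $J(\hat s_A-s_A)^2\le Q(\hat\xi-\xi)=O_p(1)$. Also $D(\kappa-s_A)^2$ is bounded. As $\rho_{A2}=1-s_A^{-2}$, rule (A3) gives
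\begin{equation}\label{eq:JD}
(J+D)(\hat\rho_{A2}-\rho_{A2})^2=O_p(1).
\end{equation}

\emph{Step 3: the size of $J$.} The pilot responses have the same law under $P_1$ and $P_2$, and the $\hat v_j$ are independent. Integration by parts gives $\E\{V_j'(v_j)^2\}=\E\{V_j''(v_j)\}\le Kk_j$. If $|v_j|\le3$ and $|\hat v_j-v_j|>1$, then $|V_j'(v_j)|\ge ck_j$ by \eqref{eq:V}. This has probability at most $K/k_j$. The probabilities of $v_j\in[2,3]$ and $v_j\in[-3,-2]$ are bounded away from zero. So there are constants $k_0$ and $c_3>0$ such that, when $k_j\ge k_0$,
\[
\pr(1\le\hat v_j\le4)\ge c_3,\qquad\pr(-4\le\hat v_j\le-1)\ge c_3 .
\]

We have $J\ge\sum_iX_i$, where
\[
X_i=\min_{\delta,y}\sum_{j\text{ retained}}(\hat v_j-f_{ij})^2,\qquad f_{ij}=y-(x_{ij}-\bar x_j)\T\delta,
\]
and the sum is over main cells of row $i$. Let row $i$ have $d_i$ main cells in columns with $k_j\ge k_0$, retained or not. Half-spaces in $\Real^p$ have Vapnik--Chervonenkis dimension $p+1$. By the lemma of \citet{sauer1972}, the indicators $1\{f_{ij}\ge0\}$ on these cells therefore take at most $(d_i+1)^{p+1}$ configurations as $(\delta,y)$ varies.

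Fix a configuration. Call a cell a success if $f_{ij}\ge0$ and $\hat v_j\in[-4,-1]$, or if $f_{ij}<0$ and $\hat v_j\in[1,4]$. Successes are independent and have probability at least $c_3$. Each success is retained and contributes at least one to the sum of squares. Hoeffding's inequality and a union bound give
\[
\pr(X_i<c_3d_i/2)\le(d_i+1)^{p+1}\exp(-c_3^2d_i/2).
\]
Thus $\E\{(c_3d_i/2-X_i)_+\}\le K$ for every $d_i$. There are at most $n_{A2}$ main rows, and $\sum_id_i\ge\sum_jk_j-k_0H$. Hence
\[
m_{A2}\le n_{A2}+k_0H+\frac2{c_3}\Bigl\{J+\sum_i(c_3d_i/2-X_i)_+\Bigr\},
\]
so that $m_{A2}/(J+D)=O_p(1)$. With \eqref{eq:JD}, this proves the lemma.
\end{proof}

By Lemma~\ref{lem:anch}, its transpose and \eqref{eq:second}, all six estimates entering $\hat\psi$ satisfy $m_l(\hat\rho_l-\rho_l)^2=O_p(1)$. Lemma~\ref{lem:inv} now gives Theorem~\ref{thm:var}(i).\qed

\subsection{Proof of Theorem \ref{thm:var}(ii)}

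Let $P_\psi$ be the law of all the responses when $\beta=0$. It does not depend on the predictors.

\begin{lemma}\label{lem:kl}
If $\psi,\psi'\in\mathcal V$ and $\rho_l(\psi)=\rho_l(\psi')$, then $\KL(P_\psi,P_{\psi'})\le K\|\psi-\psi'\|^2\sum_{l'\ne l}m_{l'}$.
\end{lemma}

\begin{proof}
By symmetry take $l=At$. Put $M=\sum_{l'\ne l}m_{l'}$ and $\delta=\|\psi-\psi'\|$. The number $C_2$ of repeated columns is at most $M$. We augment the data by rescaled effects and rescaled latent variables. The scales depend on the parameter, but under both laws the responses are the signs of the rescaled latent variables. So (T3) applies.

For each repeated column, reveal $U_j=b_j/s_A$ if $g_j\le\ndj-g_j$, and $U_j=b_j$ otherwise. This contributes at most $KM\delta^2$ to the divergence. Given $U$, the rows are independent.

If $t\ne2$, mark the cells of a repeated column that lie in linking rows in the first case, and those that lie in the other rows in the second case. The number of marked cells is at most $\sum_jk_j+C_2\le2M$. If $t=2$, then $s_A$ is the same under both laws, and we mark no cells. Fix $U$ and consider an unmarked cell in a repeated column. If its row is linking, $b_j$ is the same under both laws. If its row is not linking, or if $t=2$, then $b_j/s_A$ is the same. For any cell in a repeated column, each of these quantities changes by at most $K\delta|U_j|$.

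Call a row \emph{exceptional} if it is counted in some $n_{At'}$ with $t'\ne t$. There are at most $M$ such rows. Any other repeated row has $r_i=0$ if $t=0$, has $r_i=q_i=1$ if $t=1$, and has $q_i=0$ if $t=2$.

In a row that is not exceptional, divide the latent variables by $s_A$ in repeated columns and by $s$ in single columns. Given $U$, they are normal with unit variances, all correlations equal to $\rho_{At}$, and means $b_j/s_A$ or zero. The two laws differ only in the means at marked cells. A row of this kind with a marked cell has at most two cells, and $\rho_{At}$ is bounded away from one. The expected contribution of all these rows is therefore at most $KM\delta^2$.

In an exceptional row, also reveal $a_i/s_B$ if $r_i\le q_i$, and $a_i$ otherwise. This contributes at most $K\delta^2$. The latent variables in the row are now independent. They are $N(a_i+b_j,1)$ in repeated columns and, after division by $s_B$, they are $N(a_i/s_B,1)$ in single columns. The row effect changes the mean in at most $\min(r_i,q_i)$ cells. The column effects change it only in marked cells and, if the row is not linking, in at most one other cell. Each change has mean square at most $K\delta^2$. Collecting terms,
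\[
\KL(P_\psi,P_{\psi'})\le K\delta^2\Bigl\{M+\sum_{i\text{ exceptional}}\min(r_i,q_i)\Bigr\}.
\]

It remains to bound the sum. Let $g_i'$ and $k_i'$ be the transposed versions of $g_j$ and $k_j$, so that row $i$ has $g_i'$ cells in linking columns. Then $g_i'\le r_i$ and $q_i\le\nid-g_i'$, which give
\[
\min(r_i,q_i)\le\min(g_i',\nid-g_i')+(r_i-g_i')\le k_i'+1+(r_i-g_i').
\]
We have $\sum_ik_i'\le m_{B2}\le M$. Exceptional rows are repeated, and a column that is not linking meets at most one repeated row. So the terms $r_i-g_i'$ sum to at most $C_2\le M$. The whole sum is at most $3M$.
\end{proof}

Given $l$, let $l_0$ have the largest effective sample size among the other five indices. Every $m_{l'}$ with $l'\notin\{l,l_0\}$ is at most $m_*$. Thus $\sum_{l'\ne l_0}m_{l'}\le m_l+4m_*$.

Let $\psi$ be the centre of $\mathcal V$. The gradient of $\rho_{l_0}$ is nonzero there, so its level curve contains a point $\psi'\in\mathcal V$ at every sufficiently small distance $\delta$ from $\psi$. Take $\delta=c(1+m_l+m_*)^{-1/2}$ with $c$ small. Lemma~\ref{lem:kl} gives $\KL(P_\psi,P_{\psi'})\le1/2$, and Lemma~\ref{lem:inv} gives $|\rho_l(\psi)-\rho_l(\psi')|\ge\delta/K$. The result follows from (T5). The maps in \eqref{eq:back} are bi-Lipschitz on the relevant ranges, so both parts of the theorem carry over to the variances and the variance ratios.\qed

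\subsection{Proof of Corollary \ref{cor}}

(i) The sum $\sum_jk_j$ is at most the number of rows that are not linking, so all $m_{At}\le R$. Each column counted in $n_{B0}$ or $n_{B1}$ contains a single row, so these counts are also at most $R$. Hence $m_{A2}+m_*\le2R$.

For the reverse inequality, some $n_{At}$ is at least $fR/3$. If $t=2$, then $m_{A2}\ge fR/3$. Otherwise each of those rows meets a single column, so $C\ge fR/3$. Some column count is then at least $fC/3\ge f^2R/9$, and so $m_*\ge f^2R/9$. Thus $m_{A2}+m_*\asymp R$, and by symmetry $m_{B2}+m_*\asymp C$.

(ii) Sufficiency is Theorem~\ref{thm:var}(i). Necessity follows from Theorem~\ref{thm:var}(ii), since $\min(m_{A2},m_{B2})\le m_*$.

(iii) The map $(\gamma,\psi)\mapsto\beta$ is Lipschitz on the sets involved, so Theorems~\ref{thm:all}(i) and~\ref{thm:var}(i) give the rate. When $\Lambda$ is bounded, the claim is immediate because $\hat\beta$ is bounded. Under the stated condition, matching weights have $\Lambda$ of order $\nu$, which proves sufficiency. Necessity follows from part (ii) and Theorem~\ref{thm:all}(ii).\qed

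\subsection{Proof of Proposition \ref{prop:fail}}

The original row likelihood at $\tau^2$ treats the rows as independent, with latent variables $\hat\gamma(1+\tau^2)^{1/2}+u_i+\varepsilon_{ij}$ and $u_i\sim N(0,\tau^2)$. Here $\hat\gamma$ uses constant weights. Single rows contribute factors that do not depend on $\tau^2$. Each of the $n$ repeated rows contributes a bivariate probit probability with both linear predictors equal to $\hat\gamma$ and correlation $\varrho=\tau^2/(1+\tau^2)$. The true $\tau_A^2$ corresponds to $\varrho=\rho_{A0}$. At $\hat\gamma=0$, each of the two concordant outcomes has probability $A(\varrho)/2$ and each discordant outcome has probability $\{1-A(\varrho)\}/2$, where $A(\varrho)=1/2+\pi^{-1}\arcsin\varrho$.

By Theorem~\ref{thm:all}, $\hat\gamma\to0$ in probability. Given $(b_1,b_2)$, the repeated rows are independent and identically distributed. Their proportion of concordant pairs therefore tends to $A_b=\pr(Y_{i1}=Y_{i2}\mid b_1,b_2)$. The four log probabilities are smooth in $(\hat\gamma,\varrho)$. It follows that, in probability and uniformly on compact subsets of $(0,1)$,
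\[
\frac1n\frac{\partial}{\partial\varrho}\log L_{\mathrm{row}}\longrightarrow\frac{A'(\varrho)\{A_b-A(\varrho)\}}{A(\varrho)\{1-A(\varrho)\}} .
\]
Fix $0<\varrho_0<\rho_{A0}<\varrho_1<\varrho_2<1$. Since $A_b\to1$ as $b_1,b_2\to\infty$, the event $A_b>A(\varrho_2)$ has a positive probability that does not depend on $n$. On that event the limit is bounded away from zero on $[\varrho_0,\varrho_1]$. The probability that there is no root in this interval is thus bounded away from zero as $n\to\infty$.\qed

\end{document}
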